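# Collapsibility of Hierarchical CG–Regression Models

Claude

*Autonomous unpublished manuscript*

Running title: Collapsibility of hierarchical CG–regressions

ABSTRACT: Didelez and Edwards (2004) characterised collapsibility of graphical conditional Gaussian (CG) regression models and left the hierarchical case open. We give a necessary and sufficient condition for all hierarchical CG–regression models, which can be checked from the generators in polynomial time. We also determine the smallest exponential family containing the marginal model: either it is an explicit hierarchical CG–regression model, or no finite-dimensional one exists. Both results follow from a theorem that allows an arbitrary covariate space, for instance a finite design, and arbitrary hierarchically nested linear predictors, provided that the coefficients of the terms quadratic in the continuous responses take finitely many values. In the same setting, collapsibility is equivalent to the existence of a cut and to marginalisation commuting with maximum likelihood estimation.

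*Keywords:* collapsibility, conditional Gaussian distribution, cut, decomposability, hierarchical models, latent variables

## 1 Introduction

A multivariate regression model is collapsible onto some of its responses if ignoring the other responses leads exactly to the model obtained by deleting them from the model formula. We consider this property for CG–regressions, which describe discrete and continuous responses given discrete and continuous covariates (Lauritzen and Wermuth, 1989).

For joint distributions, collapsibility was characterised by Asmussen and Edwards (1983) in hierarchical loglinear models and by Frydenberg (1990) in mixed graphical models. Didelez and Edwards (2004, Theorem 2) treated graphical CG–regressions. Their condition is that each connected component of the omitted responses either has only covariates in its boundary, or is strong and simplicial once the covariates have been joined to one another. Later work on conditional models includes Liu and Guo (2013, 2023), who study collapsibility and decomposition of graphical models for categorical data.

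Graphical models are too restrictive for many applications. They exclude, for example, a multivariate analysis of variance with additive effects of two associated factors. The hierarchical interaction models of Edwards (1990) remove this restriction. Didelez and Edwards (2004, § 6) observed that their condition does not suffice for the resulting regression models and posed the characterisation as an open problem. We are not aware of an earlier solution. Marginalisation in the joint hierarchical models was already examined by Edwards (1990), and we claim no priority for our criterion in the special case without covariates.

We solve the problem by finding the linear span of all marginal log-densities, up to functions of the covariates. This gives more than a criterion, since it identifies exactly which interactions marginalisation creates. The argument does not need the covariates to enter in CG form. It applies to polynomial or spline effects and to fixed designs, under the nesting and finiteness assumptions (H1)–(H3) below.

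The models are defined in § 2. The main results are in § 3: Theorem 1 treats general covariate effects, and Theorem 2 gives the explicit answer for hierarchical CG–regressions. Likelihood inference and examples are the subject of § 4. In § 5 we find smallest collapsible sets and decompositions into univariate regressions, and § 6 lists some remaining questions.

## 2 Basic notions

Let $\mathcal V=\Delta\cup\Gamma$ be a finite set of variables. A discrete variable $\delta\in\Delta$ has values $i_\delta\in\{0,\dots,n_\delta\}$, where $n_\delta\ge1$, and a continuous variable $\gamma\in\Gamma$ has values $y_\gamma\in\mathbb R$. We write $x_e=(i_e,y_e)$ for a value of the variables in $e\subseteq\mathcal V$. Integration over $x_e$ includes summation over $i_e$. Put $z_v=1\{i_v\ne0\}$ for $v\in\Delta$ and $z_v=y_v$ for $v\in\Gamma$.

### 2.1 Hierarchical CG–regressions

A *term* is a formal product $t=dm$, where $d\subseteq\Delta$ and $m$ is $1$, $\gamma$ or $\gamma\mu$, with $\gamma,\mu\in\Gamma$ possibly equal. Its *degree* is the degree of $m$. Terms are multiplied using the rule $\delta\delta=\delta$ for $\delta\in\Delta$, and $t$ *divides* $t'$ if $t'=tu$ for a term $u$. A term is *in* $e$ if all its variables belong to $e$, and it *involves* $e$ if at least one does.

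Let $L(dm)$ be the space of functions $g(i_d)y^m$ such that $g$ vanishes whenever one of its arguments is $0$. For a set $\mathcal K$ of terms let $L(\mathcal K)=\bigoplus_{t\in\mathcal K}L(t)$. This is the usual interaction expansion with reference level $0$. If $\mathcal K$ is closed under taking divisors, then $L(\mathcal K)$ is spanned by the functions $g(i_d)y^m$ with $dm\in\mathcal K$ and $g$ unrestricted.

**Definition:** A *hierarchical class* $\mathcal H$ is a set of terms that is closed under taking divisors and contains every $\delta\in\Delta$ and every $\gamma^2$, $\gamma\in\Gamma$. Its maximal terms are its *generators*. The model $\mathcal M(\mathcal H)$ consists of the densities $f$ with $\log f\in L(\mathcal H)$. For a set $c$ of covariates and responses $r=\mathcal V\setminus c$, the *hierarchical CG–regression model* is $\mathcal M(\mathcal H)^c=\{f_{r|c}:f\in\mathcal M(\mathcal H)\}$.

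This covers the models of Edwards (1990) and their modification in Lauritzen (1996). The *interaction graph* $\mathcal G$ joins distinct $v,w$ when $vw\in\mathcal H$, and $\operatorname{bd}(B)$ denotes the boundary of $B$ in $\mathcal G$. A connected set $B$ is *strong* if $B\subseteq\Gamma$ or $\operatorname{bd}(B)\subseteq\Delta$. We write $\mathcal H_e$ for the terms of $\mathcal H$ that are in $e$.

### 2.2 General covariate effects

Now let the covariate value $x_c$ range over an arbitrary non-empty set $\mathcal X$.

**Definition:** A *hierarchical system* $\mathcal U$ assigns to every term $t\ne1$ in $r$ a finite-dimensional space $U_t$ of real functions on $\mathcal X$, such that

- (H1) $U_{t'}\subseteq U_t$ whenever $t$ divides $t'$;
- (H2) every non-zero $U_t$ contains the constants, and all $U_\delta$ and $U_{\gamma^2}$ are non-zero;
- (H3) if $t$ has degree two, each function in $U_t$ takes finitely many values.

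Thus $U_t$ is the space of linear predictors for the coefficients of $t$. Assumption (H3) is automatic when $\mathcal X$ is finite or all responses are discrete.

Let $\mathcal L=\bigoplus_{t\neq 1}U_t\otimes L(t)$, a space of functions of $(x_r,x_c)$. Call $q\in\mathcal L$ *admissible* if $\int e^q\,dx_r<\infty$ for every $x_c$. Equivalently, the quadratic part of $q$ in $y_r$ is negative definite for all $(i_r,x_c)$. By (H3) this is a condition on finitely many matrices, so the admissible $q$ form a non-empty open convex set $\Theta\subseteq\mathcal L$. The model is
$$\mathcal M(\mathcal U)=\Big\{f_q=e^q\Big/\int e^q\,dx_r\;:\;q\in\Theta\Big\}.$$

For a function $g$ of some responses and of $x_c$, let $\rho g$ be $g$ minus its value when all responses are set to $0$. The linear map $\rho$ annihilates exactly the functions of $x_c$ alone, and it fixes $\mathcal L$. Hence, for a positive conditional density $f$,
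$$f\in\mathcal M(\mathcal U)\iff\rho\log f\in\mathcal L ,\tag{1}$$
and in that case $f=f_q$ for the unique $q=\rho\log f$.

A hierarchical class gives the system
$$U_t=L(\{u\text{ in }c:tu\in\mathcal H\}),\tag{2}$$
for which $\mathcal L=\rho L(\mathcal H)$. Here $\mathcal M(\mathcal U)=\mathcal M(\mathcal H)^c$. One inclusion follows from (1). For the other, if $q$ is admissible, then $q-K\sum_{\gamma\in c\cap\Gamma}y_\gamma^2$ has a negative definite quadratic part in all continuous variables for large $K$. It therefore defines a joint density in $\mathcal M(\mathcal H)$ with conditional density $f_q$.

For a general system we call distinct responses $v,w$ *adjacent* if $U_{vw}\ne0$. Under (2) this is adjacency in $\mathcal G$.

### 2.3 Collapsibility

Partition the responses as $r=a\cup b$, where $b$ is to be omitted. Restricting $\mathcal U$ to terms in $a$ gives a system $\mathcal U_a$ with space $\mathcal L_a$. The marginal and conditional models are
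$$\mathcal M(\mathcal U)_a=\{f_{a|c}:f\in\mathcal M(\mathcal U)\},\qquad \mathcal M(\mathcal U)^a=\{f_{b|a\cup c}:f\in\mathcal M(\mathcal U)\}.$$
Let $\varphi_b$ be the density under which the variables in $b$ are independent, the discrete ones uniform and the continuous ones standard normal. By (1), for a positive conditional density $g$ of $X_a$,
$$g\in\mathcal M(\mathcal U_a)\iff g\,\varphi_b\in\mathcal M(\mathcal U),\tag{3}$$
where the implication from right to left follows on setting $x_b=0$. In particular $\mathcal M(\mathcal U_a)\subseteq\mathcal M(\mathcal U)_a$.

**Definition:** $\mathcal M(\mathcal U)$ is *collapsible onto* $a$ if $\mathcal M(\mathcal U)_a=\mathcal M(\mathcal U_a)$. Under (2) this says that the marginal model equals $\mathcal M(\mathcal H_{a\cup c})^c$. Following Didelez and Edwards (2004), we then say that $\mathcal M(\mathcal H)^c$ is collapsible onto $a\cup c$.

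Our main object is
$$\mathcal S=\operatorname{span}\{\ell_q:q\in\Theta\},\qquad \ell_q=\rho\log (f_q)_{a|c}.$$
By (1), collapsibility is equivalent to $\mathcal S\subseteq\mathcal L_a$. The $\ell_q$ include a non-empty open subset of $\mathcal L_a$, so $\mathcal S$ contains $\mathcal L_a$ and is also the affine span of the $\ell_q$. It follows that the marginal model lies in an exponential family
$$\exp\{\theta^\top T(x_a,x_c)+h(x_a,x_c)-\kappa(\theta,x_c)\}$$
with finite-dimensional $T$ if and only if $\dim\mathcal S<\infty$. In that case a basis of $\mathcal S$ is the canonical statistic of the smallest such family.

## 3 Collapsibility of hierarchical CG–regressions

We first separate the contributions of the connected components of $b$. Throughout, $B$ denotes such a component.

By (H1), the variables of a term $t$ with $U_t\ne0$ are pairwise adjacent. Such a term therefore involves at most one component. Consequently
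$$\mathcal L=\mathcal L_a\oplus\bigoplus_B\mathcal L^B,$$
where $\mathcal L^B$ collects the terms involving $B$. We write $q=q^0+\sum_Bq^B$ accordingly. Functions in $\mathcal L^B$ depend only on $(x_B,x_a,x_c)$.

Let $\Theta_B$ be the set of $p\in\mathcal L^B$ whose quadratic part in $y_B$ is everywhere negative definite. For $p\in\Theta_B$ put
$$\psi_B(p)=\log\int e^p\,dx_B ,$$
which is a function of $(x_a,x_c)$. Let $W_B$ be the span of these functions and the constants.

**Lemma 1** *We have $\mathcal S=\mathcal L_a+\sum_B\rho W_B$.*

**Proof:** If $q\in\Theta$, then each $q^B\in\Theta_B$, and integration over $x_b$ gives
$$\ell_q=q^0+\sum_B\rho\psi_B(q^B).\tag{4}$$
This proves one inclusion. We already know that $\mathcal L_a\subseteq\mathcal S$. Given $p\in\Theta_B$, put $q=p-K\sum_{\gamma\in(r\setminus B)\cap\Gamma}y_\gamma^2$. Since only finitely many matrices occur, the Schur complement criterion shows that $q$ is admissible for large $K$. The other components contribute only constants to the integral, so $\rho\psi_B(p)=\ell_q-q^0\in\mathcal S$. ∎

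To describe $W_B$ we use the coefficients with which $B$ is attached to the remaining variables. For $w\in B$ and $\gamma,\mu\in B\cap\Gamma$ let
$$T_w=\bigoplus_{u}U_{wu}\otimes L(u),\qquad P_{\gamma\mu}=\bigoplus_{d\subseteq a\cap\Delta}U_{d\gamma\mu}\otimes L(d),$$
where $u$ runs over the terms in $a$, including $1$, for which $wu$ is a term. These are the possible coefficients of $z_w$ and of $y_\gamma y_\mu$, as functions of $(x_a,x_c)$. Put $T_B=\sum_{w\in B}T_w$. All algebras below are algebras of functions containing the constants.

**Definition:** If $B\subseteq\Gamma$, let $A_B$ be the algebra generated by the spaces $P_{\gamma\mu}$, $\gamma,\mu\in B$. Otherwise let $A_B$ be the algebra generated by $T_B$. The *fill space* of $B$ is
$$F_B=\operatorname{span}\{g\,\phi\,\phi':g\in A_B,\ \phi,\phi'\in T_B\}.$$

Since $T_B$ contains the constants, $A_B\subseteq F_B$. Equality holds when $B$ contains a discrete variable.

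For a linear space $W$ of functions, let $\overline W$ be its closure under pointwise convergence. This consists of the functions that agree on each finite set of points with some member of $W$. We use three elementary facts.

- (F1) If $W$ is finite-dimensional, then $\overline W=W$.
- (F2) If a family of functions in $\overline W$ depends smoothly on some parameters at each point, then its partial derivatives with respect to the parameters lie in $\overline W$. They are pointwise limits of difference quotients.
- (F3) Let $A$ be the algebra generated by a set $T$ of functions. If $g$ has equal values at any two points at which all members of $T$ agree, then $g\in\overline A$. This follows by Lagrange interpolation on each finite set.

We begin with continuous components. The positivity argument in the next proof uses the familiar expansion of a covariance matrix over walks in the graph; see Malioutov et al. (2006).

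**Lemma 2** *If $B\subseteq\Gamma$, then $F_B$ is finite-dimensional and $W_B=F_B$.*

**Proof:** By (H3), $A_B$ is generated by finitely many functions, each with finitely many values. Hence $A_B$ and $F_B$ are finite-dimensional.

The elements of $\mathcal L^B$ are exactly the functions $p=-\frac12y_B^\top\Omega y_B+\beta^\top y_B$ with $\Omega$ symmetric, $\Omega_{\gamma\mu}\in P_{\gamma\mu}$ and $\beta_\gamma\in T_\gamma$. For $p\in\Theta_B$,
$$\psi_B(p)=\tfrac{|B|}{2}\log2\pi-\tfrac12\log\det\Omega+\tfrac12\beta^\top\Omega^{-1}\beta .\tag{5}$$
By (F1) and (F3), $\log\det\Omega$ and the entries of $\Omega^{-1}$ lie in $A_B$. Thus $W_B\subseteq F_B$, and $W_B$ is closed.

Conversely, $F_B$ is spanned by the products $g_1\cdots g_k\phi\phi'$, where $k\ge0$, $g_j\in P_{\gamma_j\mu_j}$, $\phi\in T_\gamma$ and $\phi'\in T_\mu$. Fix such a product. Let $C$ be the adjacency matrix of $B$ and put $\Omega_0=\mathrm{Id}-\epsilon_0C$. For small $\epsilon_0>0$ this matrix is positive definite, and
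$$\Sigma_0=\Omega_0^{-1}=\sum_{n\ge0}\epsilon_0^nC^n$$
has strictly positive entries because $B$ is connected. Let $E_j$ be the symmetric matrix with ones at $(\gamma_j,\mu_j)$ and $(\mu_j,\gamma_j)$ and zeros elsewhere, and let $\mathbf e_\gamma$ denote a unit vector. Take
$$\Omega=\Omega_0-\sum_{j=1}^k\epsilon_jg_jE_j,\qquad \beta=\lambda\phi\,\mathbf e_\gamma+\lambda'\phi'\,\mathbf e_\mu .$$
By (H2) and (H3), the corresponding $p$ lies in $\Theta_B$ for all sufficiently small $\epsilon_1,\dots,\epsilon_k$.

Differentiating (5) once in each of $\lambda$ and $\lambda'$ gives $\phi\phi'(\Omega^{-1})_{\gamma\mu}$. Differentiating once more in each of $\epsilon_1,\dots,\epsilon_k$, at zero, gives
$$g_1\cdots g_k\,\phi\phi'\sum_\sigma\big(\Sigma_0E_{\sigma(1)}\Sigma_0\cdots E_{\sigma(k)}\Sigma_0\big)_{\gamma\mu},$$
where $\sigma$ runs over the permutations of $1,\dots,k$. The sum is a strictly positive constant. By (F2), the product lies in $W_B$. ∎

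A component containing a discrete variable can be made to behave like a single binary variable. Summing out one binary variable produces the function $\Phi(s)=\log(1+e^s)$. Its ability to create interactions of all orders has been exploited for Boltzmann machines by Younes (1996) and Montúfar and Rauh (2017). The contrast with Gaussian latent variables in that setting is discussed by Bulso and Roudi (2021).

**Lemma 3** *If $B\cap\Delta\ne\emptyset$, then $\overline{W_B}=\overline{F_B}$.*

**Proof:** Write a term involving $B$ as $t=t'u$, with $t'$ in $B$ and $u$ in $a$. If $w$ occurs in $t'$, then $U_t\subseteq U_{wu}$ by (H1). Hence every $p\in\mathcal L^B$ is a finite sum of functions of $x_B$ multiplied by members of $T_B$. So $\psi_B(p)$ depends on $(x_a,x_c)$ only through the values of members of $T_B$, and (F3) gives $W_B\subseteq\overline{F_B}$.

For the converse, fix $k\geq1$, vertices $w_1,\dots,w_k\in B$, not necessarily distinct, and functions $g_j\in T_{w_j}$. We show that $g_1\cdots g_k\in\overline{W_B}$. Such products and the constants span $F_B$.

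Choose $w_0\in B\cap\Delta$ and put $\nu=\prod_{\delta\in B\cap\Delta}n_\delta$. For real $h,\lambda_1,\dots,\lambda_k$ define
$$\eta_w=(h-\log\nu)1\{w=w_0\}+\sum_{j\geq 1:\,w_j=w}\lambda_jg_j\in T_w .$$
Let $Q=\sum(z_w-z_{w'})^2$, the sum being over the edges within $B$, and for $\tau>0$ put
$$p_\tau=-\tfrac\tau2Q+\sum_{w\in B}\eta_wz_w .$$
By (H2), $p_\tau\in\mathcal L^B$. The quadratic part of $Q$ in $y_B$ is a constant form $y_B^\top\Lambda y_B$, obtained by setting $z_w=0$ at all discrete vertices. It is positive definite, since $B$ is connected and has a discrete vertex. Thus $p_\tau\in\Theta_B$.

For fixed $i_B$, let $Q^*(i_B)$ be the minimum of $Q$ over $y_B$, and let $z^*(i_B)$ be the vector $(z_w)_{w\in B}$ at the minimum. Completing the square yields
$$\int e^{p_\tau}dy_B=C_\tau\exp\Big\{-\tfrac\tau2Q^*(i_B)+\eta^\top z^*(i_B)+\tfrac1{2\tau}\eta_\Gamma^\top\Lambda^{-1}\eta_\Gamma\Big\}.$$
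Here $\eta_\Gamma=(\eta_w)_{w\in B\cap\Gamma}$, and the constant $C_\tau$ does not depend on $i_B$, $x_a$ or $x_c$. If $B$ has no continuous vertex, then $C_\tau=1$ and the last summand is absent.

By connectedness, $Q^*(i_B)=0$ exactly when all discrete $z_w$ are equal, and then $z^*(i_B)$ is identically $0$ or identically $1$. The first case occurs for one configuration $i_B$, and the second for $\nu$ configurations. Summing over $i_B$ and letting $\tau\to\infty$, we obtain the pointwise limit
$$\psi_B(p_\tau)-\log C_\tau\longrightarrow\log\Big(1+\nu\exp\sum_{w}\eta_w\Big)=\Phi\Big(h+\sum_j\lambda_jg_j\Big).$$
The limit belongs to $\overline{W_B}$. Differentiating once in each $\lambda_j$ at zero, (F2) gives $\Phi^{(k)}(h)\,g_1\cdots g_k\in\overline{W_B}$. Since $\Phi$ is not a polynomial, $\Phi^{(k)}(h)\ne0$ for some $h$. ∎

Together, the three lemmas give the general result.

**Theorem 1** *Let $\mathcal U$ satisfy* (H1)–(H3) *on an arbitrary covariate space, let $r=a\cup b$ be a partition, and put $\mathcal F=\mathcal L_a+\sum_B\rho F_B$, where $B$ runs over the connected components of $b$.*

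*(a) $\overline{\mathcal S}=\overline{\mathcal F}$. In particular, $\mathcal S$ is finite-dimensional if and only if $\mathcal F$ is, and then $\mathcal S=\mathcal F$.*

*(b) $\mathcal M(\mathcal U)$ is collapsible onto $a$ if and only if $\rho F_B\subseteq\mathcal L_a$ for every $B$.*

*(c) If $W$ is a finite-dimensional space that does not contain $\mathcal F$, then $\ell_q\notin W$ for all $q$ outside a relatively closed Lebesgue null subset of $\Theta$.*

**Proof:** Addition and $\rho$ are continuous under pointwise convergence. Part (a) therefore follows from Lemmas 1–3 and (F1). As $\mathcal L_a$ is closed, $\mathcal S\subseteq\mathcal L_a$ is equivalent to $\mathcal F\subseteq\mathcal L_a$, which proves (b).

For (c), part (a) provides $q_1$ with $\ell_{q_1}\notin W=\overline W$. Hence there is a finite linear combination $\xi$ of point evaluations that vanishes on $W$ but not at $\ell_{q_1}$. At each point, $\psi_B(q^B)$ is the logarithm of a finite sum of Gaussian integrals. By (4), the function $q\mapsto\xi(\ell_q)$ is therefore real analytic on the connected open set $\Theta$. It is not identically zero, so its zero set is relatively closed and null. This set contains every $q$ with $\ell_q\in W$. ∎

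Taking $W=\mathcal L_a$ in (c) shows that, when collapsibility fails, it fails for almost every distribution in the model.

For hierarchical CG–regressions the fill spaces can be read off the model formula.

**Definitions:**

1. A *link* of $B$ is a term $u$ in $a\cup c$ such that $wu\in\mathcal H$ for some $w\in B$.
2. For $B\subseteq\Gamma$, let $D(B)$ be the set of $\delta\in\Delta$ such that $\delta\gamma\mu\in\mathcal H$ for some $\gamma,\mu\in B$, possibly equal.

Thus $D(B)$ consists of the discrete variables on which the conditional covariance matrix of $Y_B$ may depend. When $B\subseteq\Gamma$, links have degree at most one, so $D(B)uv$ is a term for any two links $u,v$. The following theorem settles the problem of Didelez and Edwards (2004).

**Theorem 2** *Let $\mathcal H$ be a hierarchical class and $a,b,c$ a partition of $\mathcal V$.*

*(a) $\mathcal M(\mathcal H)^c$ is collapsible onto $a\cup c$ if and only if every connected component $B$ of $b$ satisfies at least one of the following:*

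- *(i) $\operatorname{bd}(B)\subseteq c$;*
- *(ii) $\operatorname{bd}(B)\subseteq\Delta$, and $\operatorname{bd}(B)$ is a term of $\mathcal H$;*
- *(iii) $B\subseteq\Gamma$, and for all links $u,v$ of $B$, possibly equal, the term $D(B)uv$ belongs to $\mathcal H$ or is in $c$.*

*(b) Suppose that every component with $\operatorname{bd}(B)\not\subseteq c$ is strong. Form $\mathcal H^*$ from $\mathcal H_{a\cup c}$ by adding, for each such component, all divisors of the terms $D(B)uv$ if $B\subseteq\Gamma$, and all divisors of $\operatorname{bd}(B)$ otherwise. Then $\mathcal S=\rho L(\mathcal H^*)$, so $\mathcal M(\mathcal H^*)^c$ is the smallest exponential family containing the marginal model.*

*(c) If some component with $\operatorname{bd}(B)\not\subseteq c$ is not strong, then no finite-dimensional exponential family contains the marginal model. For almost every parameter value, $f_{a|c}$ is then not a CG–regression.*

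**Proof:** Under (2), $T_B=L(\{\text{links of }B\})$. Divisors of links are links. Every variable in a link belongs to $\operatorname{bd}(B)$, and every variable in $\operatorname{bd}(B)$ is itself a link.

Suppose first that $B\subseteq\Gamma$. The members of the spaces $P_{\gamma\mu}$ depend only on $i_{D(B)}$. Among them are all functions of each single $i_\delta$, $\delta\in D(B)$. So $A_B$ consists of all functions of $i_{D(B)}$. We claim that
$$F_B=L(\{\text{divisors of }D(B)uv:\ u,v\text{ links}\}).\tag{6}$$
The inclusion from left to right is immediate. For the other, let $u=dm$ and $v=d'm'$. The continuous part of a divisor of $D(B)uv$ is the product of a divisor of $m$ and a divisor of $m'$. Moreover, the indicator of a cell of $D(B)\cup d\cup d'$ is a product of cell indicators for $D(B)$, $d$ and $d'$. This proves (6).

By (6), $\rho F_B\subseteq\rho L(\mathcal H_{a\cup c})$ is equivalent to (iii). All variables of $D(B)uv$ lie in $\operatorname{bd}(B)$, so for such a component each of (i) and (ii) implies (iii).

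Suppose next that $B\cap\Delta\ne\emptyset$. Then $F_B$ consists of all polynomials in the continuous boundary variables whose coefficients are arbitrary functions of the discrete boundary variables. There are three cases.

- If $\operatorname{bd}(B)\subseteq c$, then $\rho F_B=0$.
- If $\operatorname{bd}(B)$ meets $a$ and is discrete, then $F_B=L(\{\text{divisors of }\operatorname{bd}(B)\})$. Thus $\rho F_B\subseteq\rho L(\mathcal H_{a\cup c})$ is equivalent to (ii).
- Otherwise there are $v\in\operatorname{bd}(B)\cap a$ and $\gamma\in\operatorname{bd}(B)\cap\Gamma$, possibly equal. The functions $z_vy_\gamma^k$, $k\ge0$, lie in $F_B$, are fixed by $\rho$ and are linearly independent. Thus $\rho F_B$ is infinite-dimensional.

Part (a) now follows from Theorem 1(b). Part (b) and the first assertion of (c) follow from Theorem 1(a). For the last assertion, apply Theorem 1(c) with $W=\rho L(\{\text{all terms in }a\cup c\})$. ∎

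Suppose that $\mathcal H$ is given by a list of $N$ generators. Deleting the variables of $B$ from a generator involving $B$ gives a link, and every link divides one of these. So (iii) requires at most $N^2$ products to be compared with $N$ generators. Each generator involves at most one component, so the whole criterion can be checked in $O(N^3|\mathcal V|)$ operations, whatever the numbers of levels.

Theorem 2 contains the graphical result. A graphical class consists of all terms whose variables form a complete set in $\mathcal G$. Its homogeneous version omits the terms of degree two that contain a discrete variable. Assume that $c$ is complete in $\mathcal G$.

For a component containing a discrete variable, (ii) says that it is strong and has a complete boundary. For $B\subseteq\Gamma$, condition (iii) forces the boundary to be complete, because each boundary variable is a link. Conversely, a complete boundary gives $D(B)uv\in\mathcal H$. In the homogeneous case this is because $D(B)=\emptyset$ and every link is either purely discrete or a single continuous variable. We thus recover Theorem 2 of Didelez and Edwards (2004).

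The completeness of $c$ matters here. Didelez and Edwards identify the regression model of $\mathcal G$ with that of the graph $\mathcal G^c$ in which $c$ has been made complete, but the latter model can be strictly larger. Their theorem should be read as a statement about $\mathcal G^c$.

For example, take discrete variables with generators $IJK_1$ and $IJK_2$, and let $a=\{I\}$, $b=\{J\}$ and $c=\{K_1,K_2\}$. The boundary of $J$ is discrete and complete in $\mathcal G^c$. Nevertheless, summing over $J$ creates the term $IK_1K_2$, so the model is not collapsible. Theorem 2 applies whether or not $c$ is complete.

## 4 Implications for likelihood inference

For graphical models, collapsibility is equivalent to the retained variables forming a cut in the sense of Barndorff-Nielsen (1978), and to a corresponding property of maximum likelihood estimates (Frydenberg, 1990; Didelez and Edwards, 2004). These equivalences hold for every hierarchical system. A sample consists of independent responses at finitely many covariate values, with repetitions allowed.

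**Corollary 1** *Under* (H1)–(H3) *the following are equivalent:*

- *(i) $\mathcal M(\mathcal U)$ is collapsible onto $a$.*
- *(ii) $\rho F_B\subseteq\mathcal L_a$ for every connected component $B$ of $b$.*
- *(iii) $X_a$ is a cut, that is, $gk\in\mathcal M(\mathcal U)$ for all $g\in\mathcal M(\mathcal U)_a$ and $k\in\mathcal M(\mathcal U)^a$.*
- *(iv) For every sample and every maximiser $\hat f$ of the likelihood in $\mathcal M(\mathcal U)$, the marginal $\hat f_{a|c}$ belongs to $\mathcal M(\mathcal U_a)$ and maximises the likelihood of the reduced data in that model.*

**Proof:** Theorem 1(b) gives the equivalence of (i) and (ii).

Assume (i), and take $g$ and $k$ as in (iii). Then $\log k=\sum_B\{q^B-\psi_B(q^B)\}$ for some $q\in\Theta$, so
$$\rho\log(gk)=\rho\log g+\sum_Bq^B-\sum_B\rho\psi_B(q^B).$$
By Lemma 1, the first and last summands lie in $\mathcal S=\mathcal L_a$. Hence (iii) follows from (1). Conversely, (iii) with $k=\varphi_b$ gives (i) by (3).

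Assume (i) and (iii), so that $\hat f_{a|c}\in\mathcal M(\mathcal U_a)$. If some $g\in\mathcal M(\mathcal U_a)$ had larger likelihood than $\hat f_{a|c}$, then $g\hat f_{b|a\cup c}$ would have larger likelihood than $\hat f$. This proves (iv).

Finally, suppose that (i) fails. By Theorem 1(c), there is a closed ball in $\Theta$, with centre $q_0$ and positive radius, on which $\ell_q\notin\mathcal L_a$. Choose a finite set $\mathcal X_0\subseteq\mathcal X$ such that restriction to $\mathcal X_0$ is injective on $\sum_tU_t$. Draw $n$ observations from $f_{q_0}$ at each point of $\mathcal X_0$.

The log-likelihood divided by $n$ is concave in $q$. It is the sum of a fixed continuous function and a linear function whose coefficients are sample means with finite expectations. It therefore converges almost surely to its expectation, uniformly on the ball. By the information inequality and the choice of $\mathcal X_0$, this continuous limit has its unique maximum at $q_0$. For large $n$, the log-likelihood at $q_0$ thus exceeds its maximum on the surface of the ball. By concavity, a global maximiser exists inside the ball. Its marginal is not in $\mathcal M(\mathcal U_a)$, so (iv) fails. ∎

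**Examples:**

*Additive analysis of variance.* Let $Y,Z$ be continuous responses and $J,K$ discrete covariates, with generators
$$JY,\ KY,\ JZ,\ KZ,\ YZ,\ Y^2,\ Z^2 .$$
For $B=\{Z\}$ the links are $1,J,K,Y$, and $D(B)=\emptyset$. The only product of two links that is missing from $\mathcal H$ is $JK$, which is in $c$. So the model is collapsible over $Z$.

Now add $JZ^2$, so that the conditional variance of $Z$ depends on $J$. The graph is unchanged, but $D(B)=\{J\}$, and marginalisation creates $JKY$ and $JY^2$. These are the generators of $\mathcal H^*$. In particular, no condition on the interaction graph alone can characterise collapsibility.

*Multivariate logistic regression.* Let $I,J,K$ be discrete responses, $Z$ a continuous response and $X$ a continuous covariate. Take as generators $Z^2$, $X^2$ and all products of two distinct variables. The links of $\{Z\}$ are $1,I,J,K,X$, and condition (iii) of Theorem 2 holds. The model is therefore collapsible over $Z$, although no generator contains the boundary of $Z$. If $Z$ is discrete instead, Theorem 2(c) applies, and no finite-dimensional exponential family contains the marginal model.

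*Dependence on the design.* Let $I,J$ be binary responses and $\mathcal X\subseteq\mathbb R$. Let each of $U_I$, $U_J$ and $U_{IJ}$ be the space of polynomials of degree at most $k$, where $k\ge1$. For $B=\{J\}$, the space $\rho F_B$ consists of $z_I$ times arbitrary polynomials on $\mathcal X$. By Theorem 1, the model is collapsible onto $\{I\}$ if and only if $|\mathcal X|\le k+1$. The case $k=1$, $\mathcal X=\mathbb R$ is the homogeneous non-collapsible model in Figure 2c of Didelez and Edwards (2004).

## 5 Collapsible sets and decomposable CG–regressions

If a model is not collapsible onto the responses of interest, one would like to retain as few additional responses as possible. This problem was posed by Madigan and Mosurski (1990). For joint graphical models it has been solved by Wang et al. (2011), Heng and Sun (2023) and Heng et al. (2025). The procedure below follows their idea of repeatedly absorbing an obstruction, with Theorem 1 or 2 in place of a graphical test.

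For $e\subseteq e'\subseteq r$, write $e'\to e$ if $\mathcal M(\mathcal U_{e'})$ is collapsible onto $e$. We need the following version of Lemmas 1 and 2 of Didelez and Edwards (2004).

**Lemma 4** *(a) If $e''\to e'$ and $e'\to e$, then $e''\to e$. (b) If $e'\to e$ and $k\subseteq e'$, then $k\to e\cap k$.*

**Proof:** Part (a) follows by marginalising in two steps. For (b), let $f\in\mathcal M(\mathcal U_k)$. By (3), $f\varphi_{e'\setminus k}\in\mathcal M(\mathcal U_{e'})$. Its marginal on $e$ is $f_{e\cap k|c}\,\varphi_{e\setminus k}$, and this belongs to $\mathcal M(\mathcal U_e)$. Another application of (3) gives $f_{e\cap k|c}\in\mathcal M(\mathcal U_{e\cap k})$. ∎

Call $\mathcal M(\mathcal U)$ *decomposable into univariate regressions* if there is an ordering $v_1,\dots,v_K$ of $r$ with the following property. With $e_j=\{v_1,\dots,v_j\}$ and $e_0=\emptyset$, the model is the set of all products $g_1\cdots g_K$ with $g_j\in\mathcal M(\mathcal U_{e_j})^{e_{j-1}}$.

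**Theorem 3** *Assume* (H1)–(H3).

*(a) Every $a\subseteq r$ is contained in a unique smallest set $a^*$ with $r\to a^*$. It can be found with at most $(|r|+1)^2$ tests of collapsibility.*

*(b) Starting from $e=r$, repeatedly delete any $v\in e$ for which $e\to e\setminus\{v\}$. The model is decomposable into univariate regressions if and only if this process reaches $\emptyset$, and the outcome does not depend on the choices made.*

*For a hierarchical CG–regression model with $N$ generators, both procedures take $O(N^3|\mathcal V|^3)$ operations.*

**Proof:** (a) If $r\to e$ and $r\to e'$, then Lemma 4(b) gives $e'\to e\cap e'$, and Lemma 4(a) gives $r\to e\cap e'$. Since $r\to r$, the set $a^*$ exists.

To find it, start with $e=a$ and repeat the following round as long as $r\not\to e$. Set $k=r$. Go once through the vertices $v\in r\setminus e$, replacing $k$ by $k\setminus\{v\}$ whenever $k\setminus\{v\}\not\to e$. Then replace $e$ by $k$.

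Consider $k$ just before this last replacement. We have $k\not\to e$, so $k\ne e$. We also have $k'\to e$ whenever $e\subseteq k'\subsetneq k$. Indeed, any $v\in k\setminus k'$ was retained because some superset of $k'$ collapsed onto $e$, and Lemma 4(b) applies.

Suppose that $e\subseteq a^*$. By Lemma 4(b), $k\to k\cap a^*$. If $k\cap a^*\ne k$, then also $k\cap a^*\to e$, and hence $k\to e$, a contradiction. Thus $k\subseteq a^*$. Each round therefore enlarges $e$ within $a^*$, and the procedure stops at $a^*$. There are at most $|r|$ rounds, each with at most $|r|+1$ tests, and one final test.

(b) We first show that an ordering yields a decomposition if and only if $e_j\to e_{j-1}$ for all $j$. Sufficiency follows by repeated use of Corollary 1.

For necessity, take $f=g_1\cdots g_K$ in the model and replace $g_l$ by $\varphi_{v_l}$ for all $l>j$. The new product is again in the model. By (3), the marginal $f_{e_j|c}=g_1\cdots g_j$ belongs to $\mathcal M(\mathcal U_{e_j})$. So $r\to e_j$ for every $j$, and Lemma 4(b) gives $e_j\to e_{j-1}$.

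A run that reaches $\emptyset$ produces such a chain. Conversely, if a chain exists, Lemma 4(b) shows that intersecting it with any subset $e$ and removing repetitions gives a chain for $e$. Hence every non-empty $e$ has a vertex that can be deleted, and every run reaches $\emptyset$.

Finally, each procedure uses $O(|r|^2)$ tests. The generators of an induced class are obtained by deleting variables from those of $\mathcal H$, so each test takes $O(N^3|\mathcal V|)$ operations. ∎

## 6 Discussion

When the omitted responses are latent, Theorem 2 says exactly what a model for the observed responses must allow for. A continuous latent component creates the products of two of its links, multiplied by the variables that govern its covariance. A component containing a discrete variable creates every interaction on its boundary, including polynomials of every degree in the continuous boundary variables. None of this matters when the boundary consists of covariates only.

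Two questions remain. First, we have determined the smallest exponential family containing the marginal model, but not when the marginal model fills that family. Outside the collapsible case this can depend on the numbers of levels and on inequality constraints, as the results of Montúfar and Rauh (2017) illustrate for binary variables. Second, our proofs vary the coefficients of different terms separately. They do not cover equality constraints between terms, such as symmetry restrictions, for which even the separation into components in Lemma 1 may fail.

## References

Asmussen, S., & Edwards, D. (1983). Collapsibility and response variables in contingency tables. *Biometrika* **70**, 567-78.

Barndorff-Nielsen, O.E. (1978). *Information and exponential families in statistical theory*. Wiley, New York.

Bulso, N., & Roudi, Y. (2021). Restricted Boltzmann machines as models of interacting variables. arXiv:2103.15917.

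Didelez, V., & Edwards, D. (2004). Collapsibility of graphical CG-regression models. *Scand. J. Statist.* **31**, 535-51.

Edwards, D. (1990). Hierarchical interaction models (with discussion). *J. Roy. Statist. Soc. Ser. B* **52**, 3-20.

Frydenberg, M. (1990). Marginalization and collapsibility in graphical interaction models. *Ann. Statist.* **18**, 790-805.

Heng, P., He, S., Sun, Y., & Guo, J. (2025). Revisiting Madigan and Mosurski: collapsibility via minimal separators. arXiv:2510.09024.

Heng, P., & Sun, Y. (2023). Algorithms for convex hull finding in undirected graphical models. *Appl. Math. Comput.* **445**, 127852.

Lauritzen, S.L. (1996). *Graphical models*. Oxford University Press, Oxford.

Lauritzen, S.L., & Wermuth, N. (1989). Graphical models for associations between variables, some of which are qualitative and some quantitative. *Ann. Statist.* **17**, 31-57.

Liu, B., & Guo, J. (2013). Collapsibility of conditional graphical models. *Scand. J. Statist.* **40**, 191-203.

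Liu, B., & Guo, J. (2023). Decomposition of covariate-dependent graphical models with categorical data. *Commun. Math. Res.*, doi:10.4208/cmr.2022-0030.

Madigan, D., & Mosurski, K. (1990). An extension of the results of Asmussen and Edwards on collapsibility in contingency tables. *Biometrika* **77**, 315-9.

Malioutov, D.M., Johnson, J.K., & Willsky, A.S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *J. Mach. Learn. Res.* **7**, 2031-64.

Montúfar, G., & Rauh, J. (2017). Hierarchical models as marginals of hierarchical models. *Internat. J. Approx. Reason.* **88**, 531-46.

Wang, X., Guo, J., & He, X. (2011). Finding the minimal set for collapsible graphical models. *Proc. Amer. Math. Soc.* **139**, 361-73.

Younes, L. (1996). Synchronous Boltzmann machines can be universal approximators. *Appl. Math. Lett.* **9**, 109-13.
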